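# Kernel-Based Adaptive Exploration for Estimating the Nernst Potential: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Krishnamurthy and Yin on adaptive patch clamp control asserts that, with probability one, the occupation frequencies of their search converge to its stationary distribution while its exploration probability vanishes. We show that this is false as stated, because the search can stop forever at a wrong voltage. We recover the whole conclusion by a short elementary proof, after adding a suitable vanishing floor to the exploration probability and requiring bandwidths with $n\delta_n^2/\log n\to\infty$. Attraction to the best voltage also uses that this voltage is unique and interior to the grid. For the unmodified algorithm, we prove that the frequencies converge either to the stationary distribution or to a point mass. In the first case, for $\delta_n=n^{-\gamma}$ with $0<\gamma<1$, exploration vanishes exactly when $\gamma<1/2$.**

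***Index Terms*—Adaptive exploration, concentration inequality, discrete stochastic optimization, Nernst potential, reversible Markov chain.**

## I. Introduction

The Nernst potential of an ion channel is the voltage at which the open channel carries no net current. A patch clamp experiment measures this current noisily and at one voltage at a time. Finding the Nernst potential on a voltage grid is therefore a discrete stochastic optimization problem.

Krishnamurthy and Chung [2] treated this problem with a random search based on that of Andradóttir [3]. The search compares its present voltage with a neighboring one and reports the voltage visited most often. Since every comparison costs an experiment, Krishnamurthy and Yin [1] added a kernel rule that makes comparisons rarer as the visit frequencies settle. Their main result [1, Theorem 3] asserts that the frequencies still have the correct limit and that the probability of a comparison tends to zero.

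That assertion cannot be proved at full strength, because it is false. The proof in [1] has two gaps. Its passage to an ordinary differential equation presumes that the search keeps mixing. Its last step concludes that a ratio tends to zero when only the numerator and denominator are known to do so. This paper establishes the following.

1. For every bandwidth sequence allowed in [1], the search can freeze at a wrong voltage (Theorem 2).
2. With a vanishing exploration floor and a lower bound on the bandwidths, all the asserted limits hold (Theorem 3). A unique interior optimum is then identified with probability one (w.p. 1).
3. Without a floor, the only wrong limits are point masses (Theorem 4).

The key idea is that the algorithm's running statistics can be *updated backward*: their new values and the new state determine their old values. A weighted $L^2$ norm can then be bounded separately for each value of the statistics, as if there were no adaptation. After rounding, the statistics take polynomially many values, so adaptation costs only a polynomial factor in a Chernoff bound. This one estimate replaces the moment bound, interpolation, averaging and stability steps of [1].

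We know of no other proof of the assertion or of a corrected version. The closest general theory is that of adaptive Markov chain Monte Carlo, which uses the Poisson equation and controls the change between successive transition matrices [4]–[6]. The short treatment in [6] works mainly under uniform ergodicity, which fails here. Deteriorating mixing is allowed in [5], provided that it is balanced by slow adaptation. Our proof of Theorem 3 never compares successive matrices. Chains slowed by a deterministic schedule are studied in [7]. Freezing resembles the noiseless trap of the two-armed bandit algorithm [8], for which a vanishing perturbation is also a remedy [9].

The ingredients of our estimate are classical. Chernoff bounds through tilted transition matrices are due to Gillman [10] and Lezaud [11], and Lemma 1 below is a bound of their kind. Passing to an invariant measure at a controlled cost and then using an $L^2$ estimate is standard for particle systems [12]. Invariance of a product measure on position and velocity is familiar from lifted chains [13].

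Section II describes the model, Section III states the convergence results, and Section IV concludes. The Appendix contains the proofs, which use no result from [1].

## II. Measurement Model and Random Search

### A. Formulation and Assumptions

Let $\theta(1)<\dots<\theta(M)$, $M\ge2$, be the available voltages, and let $I(v)$ be the open-state current at voltage $v$. An evaluation at state $m$ returns the product $\hat C(m)$ of two estimates of $I(\theta(m))$. We use the following conditions.

- **(A)** Each estimate uses a fresh, independent batch of data. At voltage $v$ it is Gaussian with mean $I(v)$ and a positive variance depending only on $v$.
- **(B)** Of two adjacent states, the one with the smaller $I^2$ has the smaller $\hat C$ with probability greater than $1/2$.
- **(C)** $I$ is strictly increasing, and $I^2(\theta(m))$ has a unique minimizer $m^*$, with $1<m^*<M$.

Conditions (A) and (B) are those of [1], whose proofs also use the monotonicity and uniqueness in (C). The restriction $1<m^*<M$ is explained below.

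### B. The Search Chain

An *exploration* from state $m$ chooses one of its $\nu_m\in\{1,2\}$ neighbors uniformly, evaluates both states, and moves if the neighbor has the smaller value. With $p_m=\Pr(\hat C(m+1)<\hat C(m))$, its transition matrix $P$ is tridiagonal, and

$$P(m,m+1)=\frac{p_m}{\nu_m},\qquad P(m+1,m)=\frac{1-p_m}{\nu_{m+1}}.$$

Exploring with probability $\beta$ gives the matrix $P_\beta=(1-\beta)\mathrm{Id}+\beta P$.

Let $e_1,\dots,e_M$ be the unit vectors and $|\cdot|$ the Euclidean norm. A search path $X_0,X_1,\dots$ has occupation frequencies $\hat\pi_n=n^{-1}\sum_{k=1}^n e_{X_k}$. It is *attracted* to $m^*$ if $\hat\pi_n(m^*)>\hat\pi_n(m)$ for all $m\ne m^*$ and all large $n$. The following standard fact is essentially contained in [1]–[3].

*Theorem 1:* Under (A), $P$ is irreducible, has positive diagonal, and is reversible with respect to a positive probability vector $\pi$. Under (A)–(C), every path with $\hat\pi_n\to\pi$ is attracted to $m^*$.

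*Remark:* If $m^*=1$ and $M\ge3$, then $\pi(2)/\pi(1)=2p_1/(1-p_1)$. This exceeds one for $1/3<p_1<1/2$, so attraction can fail at an endpoint. If the end states propose their neighbor with probability only $1/2$, we may put $\nu_m\equiv2$ and drop the restriction $1<m^*<M$ throughout.

## III. Convergence of the Kernel-Based Algorithm

### A. The Algorithm

As in [1], the step size is $\mu_n=1/(n+1)$, the kernel is $K(t)=\max\{0,1-|t|^2\}$, and the deterministic bandwidths satisfy

$$\delta_n>0,\qquad \delta_n\to0,\qquad n\delta_n\to\infty. \tag{1}$$

We also allow a deterministic *floor* $\epsilon_n\in[0,1]$, and put

$$b_n(t)=\max\{\epsilon_n,\,1-K(t/\delta_n)\}=\max\{\epsilon_n,\,\min(1,|t|^2/\delta_n^2)\}.$$

*Algorithm 1: [Kernel-Based Exploration With a Floor]*

- `Step 0`: Choose $X_0$, $T_0\in\mathbb R^M$ and $\alpha_0\in[0,1/2]$. Set $\hat\pi_0=e_{X_0}$.
- `Step 1`: With probability $2\alpha_n$, obtain $X_{n+1}$ by exploring from $X_n$. Otherwise set $X_{n+1}=X_n$.
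- `Step 2`: Update
$$\begin{aligned}
\hat\pi_{n+1}&=\hat\pi_n+\mu_n(e_{X_{n+1}}-\hat\pi_n),\\
T_{n+1}&=T_n+\mu_n(e_{X_{n+1}}-\hat\pi_n-T_n),\\
\alpha_{n+1}&=\tfrac12 b_{n+1}(T_{n+1}).
\end{aligned}\tag{2}$$
- `Step 3`: Report a voltage with the largest frequency and return to Step 1.

The case $\epsilon_n\equiv0$ is Algorithm 2 of [1]. For that case, [1, Theorem 3] asserts attraction to $m^*$ together with

$$(\hat\pi_n,T_n,\alpha_n)\to(\pi,0,0)\quad\text{w.p. 1}. \tag{3}$$

Multiplying the second line of (2) by $n+1$ and summing gives

$$T_n=\hat\pi_n-\frac1n\sum_{k=0}^{n-1}\hat\pi_k,\qquad n\ge1. \tag{4}$$

Thus $T_n\in[-1,1]^M$, and $T_n\to0$ whenever $\hat\pi_n$ converges.

### B. Failure of the Original Statement

*Theorem 2:* Assume (A) and (1), and let $\epsilon_n\equiv0$.

- (a) Given $X_0=i$, the probability that $X_n=i$ for all $n$ is at least $P(i,i)>0$.
- (b) Suppose that $\sum_n(\log n)^2/(n\delta_n)^2<\infty$. Given any history up to any time $m\ge1$, there is positive probability that $X_n=X_m$ for all $n\ge m$.

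On these events $\hat\pi_n$ tends to a unit vector, so (3) fails. Attraction fails too if the frozen state is not $m^*$. Part (b) covers $\delta_n=n^{-\gamma}$ with $0<\gamma<1/2$, and shows that the defect goes beyond initialization.

### C. The Corrected Theorem

*Theorem 3:* Assume (A) and (1), and let $\epsilon_n>0$ be nonincreasing. Then, w.p. 1,

$$|\hat\pi_n-\pi|+|T_n|=O(\rho_n),\qquad \rho_n=\sqrt{\frac{\log n}{n\epsilon_n}}.$$

If in addition

$$\epsilon_n\to0,\qquad \frac{n\epsilon_n\delta_n^2}{\log n}\to\infty, \tag{5}$$

then (3) holds. If (B) and (C) hold as well, the algorithm is attracted to $m^*$ w.p. 1.

*Remark:* One may take $\delta_n=\epsilon_n=n^{-1/4}$. More generally, whenever $n\delta_n^2/\log n\to\infty$, the floor

$$\epsilon_n=\min\Big\{1,\ \sup_{k\ge n}\sqrt{\log k/(k\delta_k^2)}\Big\}$$

satisfies (5). The bandwidths need not be monotone or slowly varying.

### D. Behavior With an Arbitrary or Zero Floor

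The next result shows what remains true of the original algorithm. It also shows that no floor can rescue (3) when $\delta_n=O(n^{-1/2})$.

*Theorem 4:* Assume (A) and (1). For any floor, including $\epsilon_n\equiv0$, the following hold w.p. 1.

- (a) $T_n\to0$, and $\hat\pi_n$ converges to a limit $\pi_\infty\in\{\pi,e_1,\dots,e_M\}$.
- (b) If $\delta_n=O(n^{-1/2})$, then $\alpha_n\not\to0$ on the event $\{\pi_\infty=\pi\}$.
- (c) If $\epsilon_n\equiv0$ and $\delta_n=n^{-\gamma}$ with $0<\gamma<1/2$, then $\alpha_n\to0$ on the event $\{\pi_\infty=\pi\}$.

Thus, under (A)–(C) and with the bandwidths in (c), the original algorithm has every property asserted in [1, Theorem 3] unless its frequencies collapse to a point mass.

## IV. Conclusions and Extensions

The statistic $T_n$ is small when the frequencies have settled, but it is also small when the search has stopped moving. A floor satisfying (5) excludes the second possibility and still lets the exploration probability tend to zero. Convergence then follows from one concentration bound.

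Without a floor, we have proved $\alpha_n\to0$ only for power-law bandwidths and only when the frequencies have the correct limit. We have not estimated the probability of collapse or examined the diffusion limit in [1, Theorem 4].

## Appendix

### A. Proof of Theorem 1

By (A), each $\hat C(m)$ has a density and has support $\mathbb R$. Hence ties have probability zero and $0<p_m<1$. This gives irreducibility and a positive diagonal. Define the probability vector $\pi$ by

$$\frac{\pi(m+1)}{\nu_{m+1}}=\frac{p_m}{1-p_m}\,\frac{\pi(m)}{\nu_m}.$$

These are the detailed balance equations.

By (B) and (C), $p_m>1/2$ for $m<m^*$ and $p_m<1/2$ for $m\ge m^*$. So $\pi(m)/\nu_m$ has a strict maximum at $m^*$. Since $\nu_{m^*}=2\ge\nu_m$, the same is true of $\pi$, and hence of every vector close enough to $\pi$. ∎

### B. Proof of Theorem 2

(a) With probability at least $P(i,i)$ we have $X_1=X_0=i$. Then $\hat\pi_1=e_i$, $T_1=0$ and $\alpha_1=0$. By (2), these values never change.

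(b) Put $i=X_m$ and consider the continuation that stays at $i$. Along it, $e_i-\hat\pi_k=(m/k)(e_i-\hat\pi_m)$ for $k\ge m$, so

$$nT_n=mT_m+m(e_i-\hat\pi_m)\sum_{k=m}^{n-1}\frac1k=O(\log n).$$

Hence $\sum_n\alpha_n<\infty$ along this continuation. Its conditional probability is

$$\prod_{n\ge m}\big[1-2\alpha_n(1-P(i,i))\big].$$

Every factor is positive and $\sum_n\alpha_n<\infty$, so the product is positive. ∎

### C. Proof of Theorem 3

For a function $u$ on the states, write $\pi u=\sum_x\pi(x)u(x)$ and $\|u\|^2=\pi(u^2)$. By Theorem 1, $P$ is self-adjoint in $L^2(\pi)$, and its eigenvalues on the mean-zero functions have modulus less than one. So there is $c>0$ such that

$$\|Pu\|\le1-c\operatorname{Var}_\pi u\quad\text{whenever }\|u\|=1.$$

*Lemma 1:* Let $\beta\in[0,1]$ and $s\ge0$. If $\pi\varphi=0$ and $\max\varphi^2\le c\beta s$, then $\|P_\beta(e^\varphi g)\|\le e^s\|g\|$ for every $g$.

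*Proof:* Scale $g\neq0$ so that $u=e^\varphi g$ has norm one, and put $\sigma^2=\operatorname{Var}_\pi u$. The triangle inequality gives $\|P_\beta u\|\le1-c\beta\sigma^2$. Since $\pi\varphi=0$, the Cauchy–Schwarz inequality gives

$$\pi(u^2\varphi)=\pi\big((u-\pi u)(u+\pi u)\varphi\big)\le2\sigma\sqrt{c\beta s}\le s+c\beta\sigma^2.$$

By Jensen's inequality for the probability vector $u^2\pi$,

$$\|g\|=\big[\pi(u^2e^{-2\varphi})\big]^{1/2}\ge e^{-\pi(u^2\varphi)}\ge e^{-s}(1-c\beta\sigma^2)\ge e^{-s}\|P_\beta u\|.\qquad∎$$

*Lemma 2:* Assume (A) and (1), with any floor. Let $\pi f=0$ and $\max|f|\le1$. For $k\ge1$, let $w_k:[-1,1]^M\to\mathbb R$ be deterministic with Lipschitz constant $O(k)$. Suppose that $w_k(t)^2\le s_kb_k(t)$ for all $t$, where the $s_k>0$ are constants. Then w.p. 1, for all large $n$,

$$\Big|\sum_{k=1}^{n-1}w_k(T_k)f(X_k)\Big|\le1+C_0\Big(\log n\sum_{k=1}^{n-1}s_k\Big)^{1/2},\qquad C_0=2\sqrt{\frac{3M+2}{c}}. \tag{6}$$

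*Proof:* By the Borel–Cantelli lemma, it suffices to show that (6) fails with probability $O(n^{-2})$. Fix $n$.

*Step 1 (Rounding).* Put $N_k=k\hat\pi_k$ and $S_k=kT_k$. When $X_{k+1}=y$, the update (2) sends $(N,S)$ to $(N+e_y,\,S+e_y-N/k)$. Run a copy $\tilde X$ of the algorithm that agrees with it up to time 1 and then uses the update

$$F_{k,y}(N,S)=(N+e_y,\ S+e_y-[N/k]).$$

Here $[\cdot]$ rounds each coordinate down to a multiple of $n^{-4}$. The copy has statistics $Z_k=(\tilde N_k,\tilde S_k)$. It explores with probability $b_k(\tilde T_k)$, where $\tilde T_k=\tilde S_k/k\in[-1,1]^M$.

Each $F_{k,y}$ is injective, since one recovers first $N$ and then $S$. Moreover, $Z_n$ takes at most $(n+1)^M(2n^5+1)^M\le(2n)^{6M}$ values.

While the two paths agree, $|\tilde T_k-T_k|\le\sqrt M\,n^{-4}$. By (1), $b_k$ has Lipschitz constant at most $2/\delta_k=O(k)$. Using the same random inputs, the paths therefore separate with probability $O(n^{-3})$ per step, and $O(n^{-2})$ by time $n$. If they do not separate, the sum in (6) differs by $O(n^{-2})$ from $W_n$, where

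$$W_k=\sum_{j=1}^{k-1}w_j(\tilde T_j)f(\tilde X_j).$$

*Step 2 (Exponential moment).* For real $\lambda$, define

$$u_k(z,x)=\frac{\mathbf E\big[e^{\lambda W_k}\mathbf 1\{Z_k=z,\ \tilde X_k=x\}\big]}{\pi(x)},\qquad A_k=\sum_z\|u_k(z,\cdot)\|^2.$$

Then $A_1\le1/\min_x\pi(x)$. For a possible value $z=(N,S)$ of $Z_k$, put $\beta=b_k(S/k)$ and $\varphi=\lambda w_k(S/k)f$. The Markov property of $(Z_k,\tilde X_k)$, injectivity and detailed balance give

$$u_{k+1}(F_{k,y}(z),y)=\sum_x\frac{\pi(x)P_\beta(x,y)}{\pi(y)}e^{\varphi(x)}u_k(z,x)=P_\beta\big(e^\varphi u_k(z,\cdot)\big)(y).$$

All other values of $u_{k+1}$ are zero. Square, multiply by $\pi(y)$, and sum over $y$ and $z$. Lemma 1, with $s=\lambda^2s_k/c$, yields

$$A_{k+1}\le e^{2\lambda^2s_k/c}A_k.$$

Put $\bar s=\sum_{k<n}s_k$. By Cauchy–Schwarz and the count in Step 1,

$$\mathbf Ee^{\lambda W_n}=\sum_{z,x}\pi(x)u_n(z,x)\le(2n)^{3M}A_n^{1/2}\le(2n)^{3M}A_1^{1/2}e^{\lambda^2\bar s/c}.$$

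Markov's inequality with $\lambda=\pm cr/(2\bar s)$ gives

$$\Pr(|W_n|>r)\le2(2n)^{3M}A_1^{1/2}e^{-cr^2/(4\bar s)}.$$

For $r=C_0\sqrt{\bar s\log n}$, this is $O(n^{-2})$. ∎

*Proof of Theorem 3:* For each state $i$, let $f_i(x)=\mathbf 1\{x=i\}-\pi(i)$. Apply Lemma 2 with $f=f_i$, $w_k=1$ and $s_k=1/\epsilon_k$. Since $\sum_{k<n}s_k\le n/\epsilon_n$, we get $|\hat\pi_n-\pi|=O(\rho_n)$.

For $2\le k\le n$ we have $\rho_k\le\rho_n\sqrt{n/k}$, so (4) gives $|T_n|=O(\rho_n)$. Under (5), $\rho_n=o(\delta_n)$, and

$$2\alpha_n\le\epsilon_n+|T_n|^2/\delta_n^2\to0.$$

This proves (3). Attraction follows from Theorem 1. ∎

### D. Proof of Theorem 4

In place of a floor, we use weights that vanish at $t=0$. For every $r>0$,

$$\min\{1,|t|^2/r^2\}\le(1+\delta_k^2/r^2)\,b_k(t). \tag{7}$$

The parameter $\eta$ below is always rational, so only countably many null sets are discarded. Implied constants may depend on the path.

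*Step 1 (The limit exists).* Fix $i$, and put $t_k=T_k(i)$ and $y_k=\hat\pi_k(i)-\pi(i)-t_k$. By (2),

$$y_{k+1}=y_k+\mu_kt_k,\qquad t_{k+1}=t_k+\mu_k\big(f_i(X_{k+1})-y_k-2t_k\big).$$

Both sequences are bounded, and $|t_{k+1}-t_k|\le2/k$. So $H_k=y_k^2+t_k^2$ satisfies

$$H_{k+1}-H_k=\frac{2t_{k+1}f_i(X_{k+1})}{k+1}-\frac{4t_k^2}{k}+O(k^{-2}). \tag{8}$$

By (7) with $r=1$, Lemma 2 applies to $w_k(t)=t(i)/\sqrt k$ with $s_k=(1+\delta_k^2)/k$. It gives

$$\sum_{k<n}t_kf_i(X_k)/\sqrt k=O(\log n).$$

By partial summation, $\sum_kt_kf_i(X_k)/k$ converges. Since $H_k\ge0$, (8) now shows that $\sum_kt_k^2/k<\infty$ and that $H_k$ converges.

If $|t_k|\ge\eta$, then $|t_j|\ge\eta/2$ for $k\le j\le(1+\eta/4)k$. These indices contribute at least a fixed positive amount to $\sum_jt_j^2/j$, so $t_k\to0$. Hence $|y_k|$ converges. The increments of $y_k$ tend to zero, so $y_k$ converges too. Thus $T_n\to0$ and $\hat\pi_n$ has a limit $\pi_\infty$.

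For the rest of the proof we work on the event that $\pi_\infty$ is not a unit vector.

*Step 2 ($T_k$ is rarely very small).* Let $q_k=k^{-a}$ with $0<a\le1/2$. Suppose that for some constant $B$,

$$q_k^2\,b_k(t)\le B/k\quad\text{whenever }|t|\le2q_k. \tag{9}$$

This always holds for $a=1/2$. We claim that, for $0<\eta\le1$,

$$\limsup_{n\to\infty}\frac1{\log n}\sum_{k<n}\frac{\mathbf 1\{|T_k|\le\eta q_k\}}{k}\le C\eta, \tag{10}$$

where $C$ is finite and does not depend on $\eta$.

Choose $i$ with $0<\pi_\infty(i)<1$. Put $\chi(i)=1$ and $\chi(x)=-1$ for $x\ne i$. By (2) and Step 1, there is $\kappa>0$ such that, for large $k$,

$$\chi(X_{k+1})\big(T_{k+1}(i)-T_k(i)\big)\ge\kappa/k. \tag{11}$$

Fix a smooth $h:\mathbb R^M\to[0,1]$ that equals one for $|t|\le1$ and zero for $|t|\ge2$. Define

$$G(t)=\max\{-2\eta,\min(t(i),2\eta)\}\,h(t),\qquad g_k(t)=q_kG(t/q_k).$$

For large $k$,

$$\chi(X_{k+1})\big[g_{k+1}(T_{k+1})-g_k(T_k)\big]\ge\frac\kappa k\mathbf 1\{|T_k|\le\eta q_k\}-\frac{C_1\eta}k-O(k^{-1-a}), \tag{12}$$

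with $C_1$ independent of $\eta$. The three terms arise as follows.

- By (11), the change in the truncated coordinate contributes a nonnegative amount. If $|T_k|\le\eta q_k$, then $h(T_k/q_k)=1$ and the truncation is inactive at both $T_k$ and $T_{k+1}$, so the contribution is at least $\kappa/k$.
- The factor $h$ changes by $O(1/(kq_k))$, and it multiplies a quantity bounded by $2\eta q_k$.
- Since $G$ is Lipschitz with compact support, $\sup|g_{k+1}-g_k|=O(q_k-q_{k+1})$.

By partial summation, the sum of the left side of (12) over $k<n$ is

$$O(1)-\sum_{k<n}g_k(T_k)\big[\chi(X_{k+1})-\chi(X_k)\big].$$

For each fixed $i$, the $k$th summand has conditional mean $2(b_kg_k)(T_k)f(X_k)$ given the past. Here $f=(P\chi-\chi)/2$ satisfies $\pi f=0$ and $\max|f|\le1$.

By (9), $b_kg_k^2\le4B\eta^2/k$. Lemma 2, with $w_k=b_kg_k$ and $s_k=4B\eta^2/k$, therefore bounds the sum of the conditional means in absolute value by $(4C_0\sqrt B\,\eta+o(1))\log n$. The centered summands are martingale differences with variances $O(1/k)$. Since $\sum_{k\ge2}1/(k\log^2k)<\infty$, martingale convergence and Kronecker's lemma show that their sum is $o(\log n)$. Summing (12) now proves (10).

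*Step 3 (Parts (a) and (b)).* Take $a=1/2$ and

$$w_k(t)=k^{-1}\min\{1,|t|/(\eta q_k)\}.$$

By (7), Lemma 2 applies with $s_k=k^{-2}+\delta_k^2/(\eta^2k)=o(1/k)$. Thus $\sum_{k<n}w_k(T_k)f_j(X_k)=o(\log n)$ for every state $j$.

We have $w_k(T_k)=1/k$ unless $|T_k|\le\eta q_k$. Using (10) and letting $\eta\downarrow0$, we obtain

$$\frac1{\log n}\sum_{k<n}\frac{f_j(X_k)}k\to0.$$

By Step 1 and partial summation, the same expression tends to $\pi_\infty(j)-\pi(j)$. So $\pi_\infty=\pi$, which proves (a).

Suppose that $\delta_n=O(n^{-1/2})$ and $\alpha_n\to0$. Then $|T_n|=o(\delta_n)=o(q_n)$. The left side of (10) equals one for every $\eta$, a contradiction. This proves (b).

*Step 4 (Part (c)).* Take $a=(1+2\gamma)/4$, so that $\gamma<a<1/2$. Since $q_k^4/\delta_k^2=1/k$, condition (9) holds with $B=4$.

Fix $0<\eta\le1/2$. Let $J$ be the Jacobian matrix of $\Phi(t)=t\,h(t)$, and put

$$r_k=\eta k^{1-a},\qquad J_k=J(S_k/r_k),\qquad \xi_k=e_{X_k}-\pi,\qquad D_n=\sum_{k=1}^n\xi_k.$$

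The matrices $J_k$ are bounded independently of $\eta$. They equal $\mathrm{Id}$ when $|T_k|\le\eta q_k$ and vanish when $|T_k|>2\eta q_k$.

Since $S_{k+1}-S_k=\xi_{k+1}-D_k/k$ is bounded, Taylor's formula gives

$$r_{k+1}\Phi(S_{k+1}/r_{k+1})-r_k\Phi(S_k/r_k)=J_{k+1}(\xi_{k+1}-D_k/k)+O(r_k^{-1}+r_{k+1}-r_k).$$

The error is $O(k^{-a})$, and $\Phi$ is bounded. Summing gives

$$\sum_{k\le n}J_k\xi_k=\sum_{k<n}J_{k+1}D_k/k+O(n^{1-a}).$$

Next apply Lemma 2 with each entry of $\mathrm{Id}-J(t/(\eta q_k))$ as the weight. By (7), we may take $s_k=O(1+\delta_k^2/q_k^2)=O(k^{1-2a})$. This gives

$$\sum_{k\le n}(\mathrm{Id}-J_k)\xi_k=O\big(n^{1-a}\sqrt{\log n}\big).$$

Adding the last two displays, we get

$$|D_n|\le O\big(n^{1-a}\sqrt{\log(n+1)}\big)+C_2\sum_{k<n}\frac{\mathbf 1\{|T_{k+1}|\le2\eta q_{k+1}\}}{k+1}\,|D_k|,$$

with $C_2$ independent of $\eta$. The discrete Gronwall inequality and (10) yield

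$$|D_n|\le n^{1-a+2CC_2\eta+o(1)}.$$

Fix $a'\in(\gamma,a)$ and take $\eta$ small. Then $|\hat\pi_n-\pi|=|D_n|/n=O(n^{-a'})$. By (4), $|T_n|=O(n^{-a'})=o(\delta_n)$, and so $\alpha_n\to0$. ∎
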